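# When Can Arm-Level Aggregation Be Improved? Sharp Limits for Causal Network Meta-Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Boughdiri, Andrade, Berenfeld and Josse (2026) estimate causal contrasts in a network meta-analysis by averaging each arm over the trials that contain it, without using the treatment network. They assume that the availability of each treatment, *taken separately*, is independent of the study's population and response. We determine how far their estimator can be improved under this assumption, for a fixed network and a growing number of large trials.

The estimator is locally asymptotically minimax, for all contrasts and at all laws, if and only if every treatment defines a facet of the polytope spanned by the trial designs. With two-arm trials, this holds for even cycles and for complete graphs on four or more treatments, and it fails for odd cycles. On every network, we express the largest possible gain through an angle between two explicit subspaces.

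For two treatments that do not always appear together, the same angle decides whether within-trial contrasts identify the causal risk difference. When it is positive, no estimator is consistent both under this assumption and under classical transitivity. We also characterize the design frequencies at which the assumption is untestable, and give an example in which every trial reverses the causal ranking.

## 1 Introduction

**Motivations.** A network meta-analysis (NMA) combines trials that test different sets of treatments. Boughdiri et al. (2026) give it a causal target, the effect in the average population and average center, and estimate this target by arm-level averages. They conclude that the network is not needed for estimation, and that precision depends on how often each arm is reported rather than on the network's geometry. They also describe their key assumption as untestable from aggregate data. They prove a central limit theorem, but no lower bound.

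One would expect their estimator to be easy to beat. Arms of one trial share a baseline risk, and comparing them within the trial removes this source of noise. Whether that comparison is valid depends on a detail of their Assumption 12. It is presented as missingness completely at random (MCAR), but it is stated and used one treatment at a time. The *set* of treatments in a trial may still depend on the study. We show that the network decides how much this freedom matters.

**Contributions and organization of the paper.** Section 2 recalls the model. All our results concern the treatment-by-treatment assumption and a fixed family of designs, which may include multi-arm trials.

Our first contribution, in Section 3, is a local minimax lower bound with a sharp constant. We attach to each pair of treatments a number $\kappa\in[0,1]$, the squared sine of an angle computed from the design frequencies. At laws where the whole design happens to be independent of the study, no estimator has local risk below $\kappa$ times the arm-level variance. With large trials, a linear correction approaches this ratio at suitable laws. We obtain the sharp constant over the whole model too. It follows that no contrast can be improved at any law exactly when a facet condition holds. Adding comparisons can therefore remove all room for improvement: the possible gain is unbounded on the triangle and nil on the complete graph with four treatments.

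Our second contribution, in Section 4, concerns the objection that arm-level methods break randomization. For treatments that do not always appear together, within-trial differences identify the causal risk difference if and only if $\kappa=0$. Otherwise every consistent estimator must use other information, and must find an effect in some networks that satisfy the classical null hypothesis. We also determine when the assumption is untestable. For connected two-arm networks, this happens exactly when the design frequencies are a mixture of perfect matchings.

Section 5 gives exact examples. Proofs are in Appendix A.

**Related works.** Arm-based and contrast-based NMA have mostly been compared within parametric models (Hong et al., 2016; Dias and Ades, 2016; White et al., 2019).

Efficiency theory for incomplete data goes back to Robins et al. (1994). The work closest to our lower bound is that of Berrett (2024), who finds the local minimax risk of linear functionals for arbitrary missingness patterns when complete cases are available. Graham et al. (2024) treat general data fusion problems. In these works each pattern's distribution is tied to the target, by MCAR or by a specified alignment. Here only certain overlapping mixtures of patterns are tied to the target, and there need be no complete case. Morikawa et al. (2026) study a weakening of missingness at random that leaves the efficiency bound unchanged. The weakening of MCAR studied here can change the optimal risk by an unbounded factor.

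Berrett and Samworth (2023) characterize the observable implications of joint MCAR. Simas et al. (2026) show, on finite state spaces, that it is testable exactly when two distinct patterns overlap. The criterion for the treatment-by-treatment assumption is quite different.

Several of our tools are known. The link between the absence of local restrictions and the impossibility of efficiency gains is developed in general by Chen and Santos (2018). We use tangent-space projections (van der Vaart, 1998, Chapter 25), the van Trees inequality (Gill and Levit, 1995), and corrections by overidentifying moments (Hansen, 1982). For two-arm trials, our polytope is the edge polytope, whose facets were found by Ohsugi and Hibi (1998).

## 2 Reminders on causal network meta-analysis

### 2.1 The hierarchical model

Let $\mathcal A=\{1,\dots,N\}$, $N\ge2$, be the treatments. Let $\mathcal D$ be a family of nonempty subsets covering $\mathcal A$. We call its members *designs* and $\mathcal D$ the *network*.

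Each of $K$ i.i.d. studies has a covariate law $P$, a response function $\mu$ and allocation probabilities $e$. Its design is $S=\{w:e^w>0\}\in\mathcal D$, with $e^w\ge\varepsilon$ for $w\in S$. Its risks are $\psi^w=\int\mu(w,x)\,dP(x)$, for all $w\in\mathcal A$.

Each of $n$ patients independently joins study $k$ with a given probability, at least $\eta_K$. The patient receives a treatment $w$ drawn from $e_k$ and has a Bernoulli$(\psi_k^w)$ outcome. We observe the designs and the arm-level counts.

**Assumption 1** (Assumption 12 of Boughdiri et al., 2026). *For each $w\in\mathcal A$, the three objects $\mathbf 1\{w\in S\}$, $P$ and $\mu$ are mutually independent.*

Let $\mathcal M$ be the set of laws $\Pi$ of $(S,\psi)$ on $\mathcal D\times[0,1]^N$ that give every design positive probability and satisfy

$$\mathbf 1\{w\in S\}\ \text{ is independent of }\ \psi,\qquad\text{for each } w\in\mathcal A. \tag{1}$$

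Assumption 1 implies (1). Conversely, every law in $\mathcal M$ arises under Assumption 1: fix $P$ and take $\mu(w,\cdot)=\psi^w$. The law of the data depends only on $\Pi$ and on the *allocation rule*, the conditional law of $e$ given $(S,\psi)$. Necessarily $\varepsilon\le 1/|D|$ for all $D\in\mathcal D$, so equal allocation is always allowed.

Write $p(D)=\Pi(S=D)$ for the design frequencies, $q_w=\Pi(w\in S)$ for the treatment frequencies, and $\psi^{*w}=\mathbb E\psi^w$ for the causal risks. We say that $\Pi$ is *jointly MCAR* if $S$ is independent of $\psi$.

### 2.2 Arm-level aggregation

**The targeted estimand.** Fix treatments $a\neq b$ and a link $g\in C^2[0,1]$ with $g'>0$. The target is
$$\theta(\Pi)=g(\psi^{*a})-g(\psi^{*b}).$$
The identity link gives the risk difference. The log risk ratio and log odds ratio are covered, locally around risks in $(0,1)$, by modifying the link near the endpoints.

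**Estimation.** Let $\hat\psi_k^w$ be the event rate in arm $w$ of study $k$, and $\hat\psi^w$ its average over the studies with $w\in S_k$, with $0/0=0$. The arm-level estimator is $\hat\theta=g(\hat\psi^a)-g(\hat\psi^b)$. Its asymptotic variance (Boughdiri et al., 2026, Proposition 6 and Corollary 1) is $V(\Pi)=\mathbb E\varphi^2$, where
$$\varphi=g'(\psi^{*a})\frac{\mathbf 1\{a\in S\}}{q_a}(\psi^a-\psi^{*a})-g'(\psi^{*b})\frac{\mathbf 1\{b\in S\}}{q_b}(\psi^b-\psi^{*b}).$$

**Local risk.** We let $K\to\infty$ with $n=n(K)$. The trials are called *large* if $n\eta_K/\log K\to\infty$. For a sequence of estimators $T=(T_K)$, set
$$r(T,\Pi)=\lim_{\delta\downarrow0}\ \limsup_{K\to\infty}\ \sup\ K\,\mathbb E_{\Pi'}\big(T_K-\theta(\Pi')\big)^2,\qquad R(\Pi)=\inf_T r(T,\Pi).$$
The supremum runs over all allocation rules and all $\Pi'\in\mathcal M$ within total variation distance $\delta$ of $\Pi$. The ratio $R(\Pi)/V(\Pi)$ measures how much of the arm-level variance is unavoidable.

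## 3 Limits of arm-level aggregation: precision

### 3.1 Rigid networks

For $h,h'\in\mathbb R^{\mathcal D}$, write $h\cdot h'$ for the Euclidean product and $\langle h,h'\rangle_p=\sum_Dp(D)h(D)h'(D)$, with norm $\|\cdot\|_p$. Let $\chi_w(D)=\mathbf 1\{w\in D\}$, and define
$$F=\operatorname{span}(\mathbf 1,\chi_1,\dots,\chi_N),\qquad F^0=\{h\in F:h\cdot p=0\},$$
$$F_w=\{h\in F: h(D)=0\text{ whenever }w\notin D\},\qquad L_w=F_w\cap F^0,\qquad L=\sum_wL_w .$$
The space $F^0$ is spanned by the vectors $\chi_w-q_w\mathbf 1$. Hence $F^0$, $L_w$ and $L$ depend on $p$ only through $q$.

Condition (1) says that

$$\mathbb E[h(S)\mid\psi]=h\cdot p\qquad\text{for all }h\in F. \tag{2}$$

For $h\in F_w$, the product $h(S)\psi^w$ involves only arms that were run. For $h\in L_w$ it also has mean zero, so it can serve as a control variate.

We call the treatment $w$ *rigid* if $L_w=\{0\}$, and the network rigid if all its treatments are. Since $F_w=\mathbb R\chi_w\oplus L_w$, rigidity does not depend on $p$.

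Rigidity has a geometric meaning. Let $\mathcal P\subset\mathbb R^N$ be the convex hull of the incidence vectors of the designs. Then $F$ is the space of affine functions on $\mathcal P$, and $F_w$ consists of those vanishing on the face $\mathcal P\cap\{x_w=0\}$. So $\dim F_w$ is the codimension of this face, the empty face having dimension $-1$. Thus **$w$ is rigid exactly when $x_w=0$ defines a facet of $\mathcal P$.**

For two-arm trials, the next statement is essentially contained in Ohsugi and Hibi (1998). Let $\operatorname{bip}(G)$ count the bipartite components of a graph $G$, isolated vertices included.

**Proposition 1.** *If $\mathcal D$ is the edge set of a connected graph $G$ with $N\ge3$, then*
$$\dim L_w=\operatorname{bip}(G-w)-\operatorname{bip}(G).$$
*A bipartite $G$ is therefore rigid if and only if it has no cut vertex. A non-bipartite $G$ is rigid if and only if every component of every $G-w$ contains an odd cycle.*

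In particular, every 2-connected graph with two vertex-disjoint odd cycles is rigid.

### 3.2 A lower bound for every network

Let $W=\operatorname{span}(\chi_a,\chi_b)$ and
$$\kappa(p)=\min_{v\in W\setminus\{0\}}\ \min_{\ell\in L}\ \frac{\|v-\ell\|_p^2}{\|v\|_p^2}.$$
This is the squared sine of the smallest angle between $W$ and $L$, with $\kappa=1$ when $L=\{0\}$. Let $\underline\kappa(q)$ be the infimum of $\kappa(\pi)$ over all positive probability vectors $\pi$ on $\mathcal D$ with treatment frequencies $q$.

**Proposition 2.** *Let $\Pi\in\mathcal M$. For any sequence $n(K)$,*
$$R(\Pi)\ge\underline\kappa(q)\,V(\Pi).$$
*If $\Pi$ is jointly MCAR, then $R(\Pi)\ge\kappa(p)\,V(\Pi)$. Both bounds hold even if every study reveals the exact risks of its arms.*

No density or smoothness condition is imposed on $\Pi$. In the second bound the central law is jointly MCAR, but the estimator must still perform well at nearby laws that satisfy only (1).

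*Remark 1.* Suppose the law of $\psi$ is equivalent to a product measure and the probabilities $\Pi(S=D\mid\psi)$ are bounded away from zero. The proof then uses only smooth paths through $\Pi$, at distance $O(K^{-1/2})$. At such laws, both bounds also apply to the usual semiparametric efficiency bound.

### 3.3 Sharpness

For $h=(h_w)_{w\in\mathcal A}$ with $h_w\in F_w$, define the corrected estimator
$$\hat\theta_h=\hat\theta-\frac1K\sum_{k=1}^K\sum_{w\in S_k}h_w(S_k)\,\big(\hat\psi_k^w-\hat\psi^w\big).$$
Put $h_w^0=h_w-(h_w\cdot p/q_w)\chi_w\in L_w$, and
$$\varphi_h=\varphi-\sum_wh^0_w(S)(\psi^w-\psi^{*w}),\qquad V_h(\Pi)=\mathbb E\varphi_h^2 .$$

**Proposition 3.** *Assume that the trials are large.*

*(i) For every $h$ and every $\Pi\in\mathcal M$, we have $\sqrt K(\hat\theta_h-\theta)\to\mathcal N(0,V_h(\Pi))$ and $r(\hat\theta_h,\Pi)=V_h(\Pi)$.*

*(ii) Both constants of Proposition 2 are sharp. Among laws in $\mathcal M$ with $V(\Pi)>0$,*
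$$\inf_{\substack{\Pi\text{ jointly MCAR}\\ \text{design frequencies }p}}\frac{R(\Pi)}{V(\Pi)}=\kappa(p),\qquad\quad \inf_{\substack{\Pi\text{ with treatment}\\ \text{frequencies }q}}\frac{R(\Pi)}{V(\Pi)}=\underline\kappa(q),$$
*and both infima are approached by estimators $\hat\theta_h$.*

**Corollary 1.** *With large trials, $R(\Pi)=V(\Pi)$ for all pairs $a\ne b$ and all $\Pi\in\mathcal M$ if and only if the network is rigid.*

On a rigid network, no use of the correlation between arms can lower the local risk, however strong that correlation is. On other networks, Proposition 3 gives the largest possible gain. We do not claim that linear corrections are optimal at each individual law.

## 4 Limits of arm-level aggregation: identification

### 4.1 Link with randomization

Call a law of $(S,\psi)$, not necessarily in $\mathcal M$, *transitive* if the array of differences $(\psi^u-\psi^w)_{u,w\in\mathcal A}$ is independent of $S$. This is the premise of contrast-based NMA on the risk-difference scale. Baseline risks may depend on the design.

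Call the law a *transitive null* if $\psi$ is exchangeable given $S$ and, for every link $g$, the array $(g(\psi^u)-g(\psi^w))_{u,w\in\mathcal A}$ is independent of $S$. Under such a law, all causal contrasts and all mean within-trial contrasts are zero.

**Proposition 4.** *Fix $p$, and suppose that $\chi_a\neq\chi_b$.*

*(i) If $\kappa(p)=0$, there are weights $\omega_w(D)$, with $\sum_{w\in D}\omega_w(D)=0$ for every design $D$, such that*
$$\psi^{*a}-\psi^{*b}=\mathbb E\sum_{w\in S}\omega_w(S)\,\psi^w$$
*for every law with design frequencies $p$ that belongs to $\mathcal M$ or is transitive.*

*(ii) If $\kappa(p)>0$, there are $\Pi_+,\Pi_-\in\mathcal M$ with design frequencies $p$ such that, for every link $g$:*

- *$\theta(\Pi_+)>0>\theta(\Pi_-)$;*
- *the pair $\big(S,(g(\psi^u)-g(\psi^w))_{u,w\in S}\big)$ has the same law under $\Pi_+$ and $\Pi_-$;*
- *under equal allocation and for all $n$ and $K$, the data have the same law under $\Pi_+$ as under a transitive null.*

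*Consequently, with large trials and design frequencies fixed at $p$, an estimator of the causal risk difference that is consistent both on $\mathcal M$ and on transitive laws exists if and only if $\kappa(p)=0$.*

Thus randomization can be preserved exactly when the possible gain at jointly MCAR laws is unbounded. When $\kappa(p)>0$, the objection of Dias and Ades (2016) applies to every estimator that is consistent under Assumption 1.

*Remark 2.* Part (ii) does not require a rigid network. It suffices that one design $D$ contains $a$, omits $b$, and consists of rigid treatments. Every element of $L$ then vanishes at $D$, whereas $\chi_a/q_a-\chi_b/q_b$ does not. By (6) below, $\kappa(p)>0$ for every $p$.

### 4.2 Link with testability

Large trials reveal the laws $Q_D$ of $(\psi^w)_{w\in D}$ given $S=D$. For fixed $p$, call a family $(Q_D)_{D\in\mathcal D}$ *compatible* if it arises from a law in $\mathcal M$ with design frequencies $p$.

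Call $p$ *resolvable* if it is a convex combination of probability vectors on $\mathcal D$, each having treatment frequencies $q$ and each supported on designs that partition $\mathcal A$.

**Proposition 5.** *Fix $p$.*

*(i) If the network is rigid, there is $\delta>0$ with the following property. For any product probability $\nu$ on $[0,1]^N$, with marginals $\nu_D$, every family satisfying $|dQ_D/d\nu_D-1|\le\delta$ for all $D$ is compatible. If the network is not rigid, all compatible families satisfy a common nontrivial linear equation in their means.*

*(ii) Every family is compatible if and only if $p$ is resolvable. For a connected two-arm network, this means that $p$ is a mixture of uniform distributions on perfect matchings.*

Assumption 1 therefore places no restriction on $(Q_D)$ exactly at resolvable frequencies. For connected two-arm networks, these are described by the perfect matching polytope of Edmonds (1965), and they require an even number of equally frequent treatments.

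## 5 Examples

**Values of the constant.** Table 1 lists some networks with $N\ge3$.

| Network | Pair | $\kappa(p)$ |
|---|---|---|
| Complete graph with $N\ge4$, or even cycle; any $p$ | any | $1$ |
| Tree or odd cycle; any $p$ | any | $0$ |
| One treatment present in every design; any $p$ | $\chi_a\ne\chi_b$ | $0$ |
| Complete graph on $\{1,2,3,4\}$ plus the edge $\{4,5\}$; uniform $p$ | $(1,2)$ | $23/24$ |
| same | $(1,5)$ | $2/9$ |
| same | $(4,5)$ | $0$ |

*Table 1: Infimum of $R/V$ over jointly MCAR laws.*

The first row follows from Proposition 1. In the second, $F=\mathbb R^{\mathcal D}$, so $\chi_w/q_w-\mathbf 1_{\{D\}}/p(D)\in L_w$ whenever $w\in D$. Telescoping along a path gives $\chi_a/q_a-\chi_b/q_b\in L$. In the third row $L=F^0$. This is the anchored design simulated by Boughdiri et al. (2026).

In the last three rows, $L$ is spanned by $\ell=4\chi_5-\chi_4$. The values follow from $\ell\cdot\ell=12$, $\ell\cdot\chi_1=\ell\cdot\chi_2=-1$ and $\ell\cdot\chi_5=3$.

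**The cost of the weaker assumption.** Take the complete graph with $N\ge4$, uniform $p$ and large trials. Let $\psi^w=B+d_w$, where the $d_w$ are constants and the baseline $B$ is independent of $S$, with variance $\sigma^2$. For the risk difference, Corollary 1 gives
$$R(\Pi)=V(\Pi)=\sigma^2\,\frac{N(N-2)}{N-1}.$$
At this law, the true head-to-head difference has no between-study variance at all. An analyst who assumes joint MCAR can average these differences and remove the baseline noise entirely. An analyst who assumes only (1) can remove none of it.

**A complete reversal.** Take four treatments and the three equally likely study types of Table 2. Each study chooses one of its two possible designs by a fair coin.

| Type | Possible designs | $\psi^1$ | $\psi^2$ | $\psi^3$ | $\psi^4$ |
|---|---|---|---|---|---|
| I | $\{1,2\}$, $\{3,4\}$ | 0.60 | 0.65 | 0.10 | 0.15 |
| II | $\{1,3\}$, $\{2,4\}$ | 0.45 | 0.20 | 0.55 | 0.30 |
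| III | $\{1,4\}$, $\{2,3\}$ | 0.30 | 0.35 | 0.40 | 0.45 |
| Causal risk | | 0.45 | 0.40 | 0.35 | 0.30 |

*Table 2: Every trial reverses the causal ranking.*

Each treatment is available with probability $1/2$ in each type, so Assumption 1 holds. All six comparisons are made, and every trial of $u$ against $w$ has $\psi^u-\psi^w=(u-w)/20$. The true risk differences show neither heterogeneity nor inconsistency. Nevertheless,
$$\psi^{*u}-\psi^{*w}=-(u-w)/20 .$$
Under Assumption 1 alone, classical NMA can thus get every sign wrong, even on the risk-difference scale. The same data also arise from a common-effect model with design-dependent baselines, in which arm-level aggregation gets every sign wrong.

## 6 Conclusion

The network is not needed to compute the arm-level estimator, but it decides whether that estimator is optimal. Under treatment-by-treatment independence, with many large trials, it is optimal for all contrasts at all laws exactly on rigid networks. Elsewhere, $\kappa$ and $\underline\kappa$ give the sharp limits to its improvement.

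The risk bounds are asymptotic in the number of studies, at fixed positive design frequencies. They may describe a finite network poorly if its rigidity depends on a rarely used design. They also concern Assumption 1 as stated, and an analyst willing to assume joint MCAR can do better. When the two assumptions differ, a causal NMA should say which one it uses.

## Appendix A: Proofs

For subspaces of $\mathbb R^{\mathcal D}$, the symbol $\perp$ denotes the Euclidean orthogonal complement.

### A.1 Proof of Proposition 1

Since $\sum_w\chi_w=2\cdot\mathbf 1$, the space $F$ is the image of the map $\lambda\mapsto(\lambda_u+\lambda_{u'})_{\{u,u'\}\in\mathcal D}$. A vector in its kernel changes sign along every edge. The kernel therefore has one dimension per bipartite component, and $\dim F=N-\operatorname{bip}(G)$.

By the same argument, restricting $F$ to the edges of $G-w$ gives a space of dimension $N-1-\operatorname{bip}(G-w)$. The kernel of this restriction is $F_w$. Subtract the dimensions and use $\dim L_w=\dim F_w-1$. ∎

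### A.2 Proof of Proposition 2

Let $\kappa_0=\kappa(p)$ if $\Pi$ is jointly MCAR, and $\kappa_0=\underline\kappa(q)$ otherwise. Since $\kappa(p)\ge\underline\kappa(q)$, it suffices to show that $R(\Pi)\ge\kappa_0V(\Pi)$.

Let $O=(S,(\psi^w)_{w\in S})$. Under equal allocation, the conditional law of the counts given $O_1,\dots,O_K$ does not depend on $\Pi$. By Jensen's inequality, we need only consider estimators based on $O_1,\dots,O_K$.

**Step 1: a nearby law.** Let $m_0$ be the law of $\psi$ under $\Pi$, and let $X,X'$ be independent with law $m_0$. Set
$$Z^j=(X_1,\dots,X_j,X'_{j+1},\dots,X'_N),\qquad j=0,\dots,N,$$
and let $\nu$ be the average of their $N+1$ laws. For $\gamma\in(0,1)$, put
$$\Pi_\gamma=(1-\gamma)\Pi+\gamma\,(p\otimes\nu).$$
Both components satisfy (1) with the same $q$, so $\Pi_\gamma\in\mathcal M$. It has the same $p$ and $\psi^*$ as $\Pi$, hence the same function $\varphi$. In particular, $V(\Pi_\gamma)\ge(1-\gamma)V(\Pi)$.

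Write $\Pi_\gamma(D,dx)=\pi_x(D)\,m(dx)$, where $m$ is the law of $\psi$ under $\Pi_\gamma$. Then $\gamma\nu\le m\le(N+1)\nu$. Using also (2), we have for $m$-almost every $x$

$$\pi_x(D)\ge\frac{\gamma\,p(D)}{N+1},\qquad \pi_x-p\in F^\perp . \tag{3}$$

If $\Pi$ is jointly MCAR, then $\pi_x=p$. Until the end of this proof, $\mathbb E$ refers to $\Pi_\gamma$.

**Step 2: paths in the model.** Choose:

- a bounded measurable real function $\alpha$ with $\int\alpha\,dm=0$;
- a vector $d\in\mathbb R^{\mathcal D}$ with $d\cdot\mathbf 1=0$;
- a bounded measurable map $x\mapsto z_x\in F^\perp$.

Define $\Pi^t(D,dx)=f_x^t(D)\,m(dx)$, where
$$f_x^t=(1+t\alpha(x))(p+td)+(\pi_x-p)+tz_x .$$
By (3), $f_x^t$ is bounded away from zero for small $|t|$, and
$$\mathbf 1\cdot f_x^t=1+t\alpha(x),\qquad \chi_w\cdot f_x^t=(1+t\alpha(x))(q_w+t\,\chi_w\cdot d).$$
The first quantity integrates to one, and the ratio of the two does not depend on $x$. Hence $\Pi^t\in\mathcal M$.

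The density of $\Pi^t$ with respect to $\Pi^0=\Pi_\gamma$ is $1+ts+t^2s'$, where $s$ and $s'$ are bounded and
$$s(D,x)=\frac{\alpha(x)p(D)+d(D)+z_x(D)}{\pi_x(D)} .$$
The score of $O$ at $t=0$ is therefore $\bar s=\mathbb E[s\mid O]$. These scores form a linear space $\mathcal T$ of centered variables. Along the path, (1) gives $\psi^{*w}=\mathbb E_t[\chi_w(S)\psi^w]/\mathbb E_t[\chi_w(S)]$. Differentiating yields

$$\frac{d}{dt}\theta(\Pi^t)\Big|_{t=0}=\mathbb E[\varphi\bar s]. \tag{4}$$

**Step 3: every possible correction takes values in $L$.** Let $\varphi^\circ$ be the $L^2$ projection of $\varphi$ onto the closure of $\mathcal T$, and let $\rho=\varphi-\varphi^\circ$. This is a centered function of $O$. Choose a version $\rho_x(D)$ that depends on $x$ only through $(x_w)_{w\in D}$, and regard $\rho_x$ as a vector in $\mathbb R^{\mathcal D}$. It is square integrable under $m$, by (3).

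Orthogonality to $\mathcal T$ gives, for all $\alpha$, $d$ and $z$ as above,
$$\int\rho_x\cdot\big(\alpha(x)p+d+z_x\big)\,m(dx)=0 .$$
We vary the three terms separately.

- Varying $z$ shows that $\rho_x\in F$ almost everywhere.
- Varying $\alpha$ shows that $\rho_x\cdot p$ is almost everywhere constant. By (3) it equals $\rho_x\cdot\pi_x$, whose integral is $\mathbb E\rho=0$. Hence $\rho_x\in F^0$ almost everywhere.
- Varying $d$ shows that $\int\rho_x\,m(dx)$ is a multiple of $\mathbf 1$. As it also lies in $F^0$, it is zero.

The law of each $Z^j$ is absolutely continuous with respect to $m$, so $\rho_{Z^j}\in F^0$ almost surely. The vectors $Z^j$ and $Z^{j-1}$ differ only in coordinate $j$. Thus $\rho_{Z^j}-\rho_{Z^{j-1}}$ vanishes on every design that omits $j$, and so belongs to $L_j$.

Let $\Lambda$ be a linear map with kernel $L$. We have shown that $\Lambda\rho_{Z^0}=\dots=\Lambda\rho_{Z^N}$ almost surely. Since $Z^0=X'$ and $Z^N=X$ are independent, this common value is deterministic. Since $m\le(N+1)\nu$, the function $\Lambda\rho_x$ is constant $m$-almost everywhere. Its integral is zero, so $\rho_x\in L$ for $m$-almost every $x$.

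The vector $\varphi_x=(\varphi(D,x))_D$ lies in $W$. Moreover $\pi_x$ is positive and has treatment frequencies $q$, so it defines the same space $L$ as $p$. By the definition of $\kappa_0$,

$$\mathbb E(\varphi^\circ)^2=\int\|\varphi_x-\rho_x\|_{\pi_x}^2\,m(dx)\ \ge\ \kappa_0\int\|\varphi_x\|^2_{\pi_x}\,m(dx)=\kappa_0V(\Pi_\gamma). \tag{5}$$

**Step 4: the risk bound.** Fix a path with $\bar s\ne0$, and let $I(t)$ be the Fisher information of $O$. The density of $O$ is a polynomial in $t$ with bounded coefficients, and is bounded away from zero. So $I$ is continuous and the van Trees inequality applies (Gill and Levit, 1995). It states that, for a smooth compactly supported prior density $\lambda$ with finite Fisher information $J$,
$$\int\mathbb E_t\big(T_K-\theta(\Pi^t)\big)^2\lambda(t)\,dt\ \ge\ \frac{\big(\int\frac{d}{dt}\theta(\Pi^t)\,\lambda(t)\,dt\big)^2}{K\int I(t)\lambda(t)\,dt+J}.$$
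Rescale a fixed such prior to $[-M/\sqrt K,M/\sqrt K]$, so that $J=CK/M^2$. By (4),
$$\liminf_{K\to\infty}\ \sup_{|t|\le M/\sqrt K}K\,\mathbb E_t\big(T_K-\theta(\Pi^t)\big)^2\ \ge\ \frac{(\mathbb E\varphi\bar s)^2}{\mathbb E\bar s^2+C/M^2}.$$
If $\gamma<\delta$, all these laws eventually lie within distance $\delta$ of $\Pi$. The supremum of the right side over $M$ and $\bar s\in\mathcal T\setminus\{0\}$ is $\mathbb E(\varphi^\circ)^2$. By (5), the limiting maximal risk over the $\delta$-ball is at least $\kappa_0(1-\gamma)V(\Pi)$. Let $\gamma\to0$, and then $\delta\to0$. ∎

Under the conditions of Remark 1, the law of each $Z^j$ is equivalent to $m_0$, and $\pi_x$ is already bounded below. Steps 2–4 then apply directly to $\Pi$.

### A.3 Proof of Proposition 3 and Corollary 1

**Part (i).** The bounds below are uniform over allocation rules and over laws in $\mathcal M$ with $\min_wq_w$ bounded away from zero. Write $\mathbb P_K$ for the average over studies, and set $n_0=n\eta_K\varepsilon/2$.

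Let $\mathcal E$ be the event that every planned arm has at least $n_0$ patients and that $\mathbb P_K\chi_w\ge q_w/2$ for all $w$. Chernoff's bound gives
$$\Pr(\mathcal E^c)\le NKe^{-n_0/4}+\sum_we^{-Kq_w/8}=o(1/K).$$
All the statistics involved are bounded, so $\mathcal E^c$ contributes $o(1/K)$ to their mean squared errors.

Let $\tilde\theta_h$ be the statistic $\hat\theta_h$ computed from the true risks $\psi_k^w$. Condition on the study variables and arm sizes. On $\mathcal E$, the at most $NK$ errors $\hat\psi_k^w-\psi_k^w$ are independent and centered, with variances at most $1/(4n_0)$. They enter each $\hat\psi^w$, and the correction term, linearly with coefficients $O(1/K)$. Since $g$ is Lipschitz,
$$K\,\mathbb E(\hat\theta_h-\tilde\theta_h)^2=O(1/n_0)+o(1)\to0 .$$

Next put $A_w=\mathbb P_K[\chi_w(S)(\psi^w-\psi^{*w})]$ and $B_w=\mathbb P_K[h_w(S)(\psi^w-\psi^{*w})]$. Both are centered by (2), and so is $\varphi_h$. On $\mathcal E$,
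$$\tilde\theta_h=g\Big(\psi^{*a}+\frac{A_a}{\mathbb P_K\chi_a}\Big)-g\Big(\psi^{*b}+\frac{A_b}{\mathbb P_K\chi_b}\Big)-\sum_w\Big(B_w-\frac{\mathbb P_Kh_w}{\mathbb P_K\chi_w}A_w\Big).$$
Let $\Delta$ be the maximum over $w$ of $|A_w|$, $|\mathbb P_K\chi_w-q_w|$ and $|\mathbb P_Kh_w-h_w\cdot p|$. Taylor's formula gives $|\tilde\theta_h-\theta-\mathbb P_K\varphi_h|\le C\Delta^2$ on $\mathcal E$. The terms in $\Delta$ are averages of bounded centered i.i.d. variables, so $\mathbb E\Delta^4=O(K^{-2})$. Hence, uniformly,
$$K\,\mathbb E\big(\hat\theta_h-\theta-\mathbb P_K\varphi_h\big)^2\to0 .$$
The central limit theorem gives the limit law. Since $V_h$ is continuous in total variation, we also get $r(\hat\theta_h,\Pi)=V_h(\Pi)$.

**Part (ii).** Fix $\zeta>0$. By continuity, there are a nonzero $v=v_a\chi_a+v_b\chi_b$ with $v_av_b\neq0$, and vectors $\ell_w\in L_w$, such that
$$\Big\|v-\sum_w\ell_w\Big\|_p^2\le(\kappa(p)+\zeta)\,\|v\|_p^2 .$$
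Set $t_a=q_av_a/g'(1/2)$, $t_b=-q_bv_b/g'(1/2)$, and $t_w=1/4$ for the other treatments. After rescaling $v$ and the $\ell_w$ together, we may assume that $0<|t_w|\le1/4$ for all $w$.

Draw $S\sim p$ and an independent uniform sign $\xi$, and let $\psi^w=1/2+t_w\xi$. This law is jointly MCAR. With $h_w=\ell_w/t_w$,
$$\varphi=\xi\,v(S),\qquad\varphi_h=\xi\Big(v-\sum_w\ell_w\Big)(S).$$
By (i), $R/V\le V_h/V\le\kappa(p)+\zeta$. Together with Proposition 2, this proves the first identity. Applying the construction to every positive $\pi$ with treatment frequencies $q$ proves the second.

**Corollary 1.** Taking $h=0$ in (i) gives $R\le V$. If the network is rigid, then $L=\{0\}$ and $\underline\kappa=1$, so Proposition 2 gives $R=V$.

Otherwise fix $p$ and a nonzero $\ell\in L$. We have $\ell\in F$, $\langle\ell,\mathbf 1\rangle_p=0$ and $\langle\ell,\ell\rangle_p>0$. Hence $\langle\ell,\chi_a\rangle_p\neq0$ for some $a$. For any $b\ne a$ we get $\kappa(p)<1$, and (ii) provides a law with $R<V$. ∎

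### A.4 Proof of Proposition 4

We use two facts, here and in A.5.

*Membership.* Consider a law of $(S,\psi)$ with positive design probabilities. If the vector $(\Pi(S=D,\psi\in B))_D$ lies in $(F^0)^\perp$ for every Borel set $B$, then the law belongs to $\mathcal M$. Indeed, orthogonality to $\chi_w-q_w\mathbf 1$ reads $\Pi(w\in S,\psi\in B)=q_w\Pi(\psi\in B)$. Note that $p\in(F^0)^\perp$.

*Extension.* For each treatment $j$ there is a linear map $E_j:L_j^\perp\to(F^0)^\perp$ such that $(E_jy)(D)=y(D)$ whenever $j\in D$. To see this, let $C_j$ be the space of vectors supported on designs containing $j$. Then $L_j=F^0\cap C_j$, so $L_j^\perp=(F^0)^\perp+C_j^\perp$. Decompose each vector of a basis of $L_j^\perp$ in this way, keep the first summand, and extend linearly.

Now put $v=\chi_a/q_a-\chi_b/q_b$. The vectors $\chi_a$ and $\chi_b$ are linearly independent, so $W\cap F^0=\mathbb Rv$ with $v\neq0$. As $L\subset F^0$,

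$$\kappa(p)=0\iff v\in L. \tag{6}$$

**Part (i).** Write $v=\sum_w\ell_w$ with $\ell_w\in L_w$. Let $c_a=1$, $c_b=-1$ and $c_w=0$ otherwise, and set $\omega_w=c_w\chi_w/q_w-\ell_w$. Then $\omega_w\in F_w$, $\sum_w\omega_w=0$ and $\omega_w\cdot p=c_w$.

On $\mathcal M$, the identity follows from (2). For a transitive law, $\mathbb E[\psi^w\mid S=D]=\psi^{*w}+\tau(D)$ for some $\tau$ that does not depend on $w$. The terms in $\tau$ cancel because $\sum_w\omega_w=0$, and the identity follows again.

**Part (ii).** Let $\beta$ be $v$ minus its $\langle\cdot,\cdot\rangle_p$-projection onto $L$. By (6), $\langle\beta,v\rangle_p=\|\beta\|_p^2>0$. The vector $y(D)=p(D)\beta(D)$ belongs to $L_j^\perp$ for every $j$.

Let $U$ be uniform on $\{1/4,3/4\}^N$. For $0\le j\le N$, let $x^j$ have its first $j$ coordinates equal to $3/4$ and the others equal to $1/4$. Define
$$\Pi_t(D,\cdot)=p(D)\,U+t\sum_{j=1}^N(E_jy)(D)\,\big(\delta_{x^j}-\delta_{x^{j-1}}\big).$$
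For small $|t|$, this is a probability law with design frequencies $p$. It belongs to $\mathcal M$ by the membership criterion.

Project onto the coordinates in $D$. A term with $j\notin D$ disappears, whatever its coefficient. A term with $j\in D$ has coefficient $y(D)$. We may therefore replace every coefficient by $y(D)$, after which the sum telescopes. So $O$ has the same law under $\Pi_t$ as under
$$\Pi^{\rm null}_t(D,\cdot)=p(D)\Big[U+t\beta(D)\big(\delta_{x^N}-\delta_{x^0}\big)\Big].$$

For small $|t|$ this too is a probability law. The vectors $x^0$ and $x^N$ are constant, so moving mass between them preserves exchangeability. It also leaves the law of the array of contrasts unchanged, for every link. Hence $\Pi_t^{\rm null}$ is a transitive null, and the joint law of the design and the within-trial contrasts does not depend on $t$. Under equal allocation, the law of $O$ determines that of the data.

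Under $\Pi_t$, however, (1) gives
$$\psi^{*w}=\mathbb E[\psi^w\mid w\in S]=\frac12+\frac{t\,\langle\beta,\chi_w\rangle_p}{2q_w},\qquad\text{so that}\qquad\psi^{*a}-\psi^{*b}=\frac t2\|\beta\|_p^2 .$$
Since $g$ is increasing, we can take $\Pi_\pm=\Pi_{\pm t}$ for a small $t>0$.

**The final assertion.** If $\kappa(p)=0$, the estimator $K^{-1}\sum_k\sum_{w\in S_k}\omega_w(S_k)\hat\psi_k^w$ is consistent on both classes. This follows from (i), the law of large numbers, and the bound on the errors $\hat\psi_k^w-\psi_k^w$ in A.3, which does not use (1). If $\kappa(p)>0$, the laws $\Pi_t$ and $\Pi_t^{\rm null}$ give the same data distribution but have different targets. ∎

### A.5 Proof of Proposition 5

**Part (i).** Suppose the network is rigid, so that each $E_j$ is defined on all of $\mathbb R^{\mathcal D}$. View $u_D=dQ_D/d\nu_D-1$ as a function on $[0,1]^N$, and put
$$u_{D,j}=\mathbb E_\nu[u_D\mid x_1,\dots,x_j]-\mathbb E_\nu[u_D\mid x_1,\dots,x_{j-1}].$$
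Because $\nu$ is a product measure, $u_{D,j}$ depends only on the coordinates in $D$, vanishes if $j\notin D$, and integrates to zero in $x_j$. Moreover $|u_{D,j}|\le2\delta$ and $\sum_ju_{D,j}=u_D$.

Set $y_x^j=E_j\big((p(D)u_{D,j}(x))_D\big)$ and
$$\Pi(D,dx)=\Big(p(D)+\sum_jy_x^j(D)\Big)\,\nu(dx).$$
The density is positive if $\delta$ is small enough, depending only on $\mathcal D$ and $p$. Integrate out the coordinates outside $D$. The terms with $j\notin D$ vanish, by linearity of $E_j$. The terms with $j\in D$ equal $p(D)u_{D,j}$. What remains is $p(D)(1+u_D)\nu_D=p(D)Q_D$. So $\Pi$ is a probability law generating the family, and it belongs to $\mathcal M$ by the membership criterion.

If instead $h\in L_w$ is nonzero, (2) gives the nontrivial equation
$$\sum_{D\ni w}p(D)h(D)\int x_w\,dQ_D=0 .$$

**Part (ii).** Suppose $p=\sum_i\lambda_i\pi^i$ as in the definition of resolvability, and let $(Q_D)$ be arbitrary. Draw $i$ with probability $\lambda_i$. For each block $D$ of the partition supporting $\pi^i$, draw $(\psi^w)_{w\in D}\sim Q_D$ independently. Then draw $S\sim\pi^i$, independently of $\psi$ given $i$. We have $\Pr(w\in S\mid i,\psi)=q_w$, so (1) holds. The design frequencies are $p$, and the conditional laws are the $Q_D$.

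Conversely, choose distinct numbers $s_D\in(0,1)$, and let $Q_D$ be the point mass at $(s_D,\dots,s_D)$. Suppose that $\Pi(D,dx)=\pi_x(D)\,m(dx)$ belongs to $\mathcal M$, has design frequencies $p$, and generates this family. For almost every $x$, the inequality $\pi_x(D)>0$ forces $x_w=s_D$ for all $w\in D$. The designs in the support of $\pi_x$ are therefore disjoint. They cover $\mathcal A$, since $\pi_x\cdot\chi_w=q_w>0$ for every $w$.

A vector of this kind is determined by its support, because $\pi_x(D)=q_w$ whenever $D$ is in the support and $w\in D$. There are thus finitely many, and $p=\int\pi_x\,m(dx)$ is a convex combination of them.

Finally, consider a connected two-arm network. If $p$ is resolvable, every edge $\{u,w\}$ lies in one of the partitions, so $q_u=q_w$. By connectedness $q$ is constant, and each $\pi^i$ is uniform on a perfect matching. Conversely, all uniform distributions on perfect matchings have treatment frequencies $2/N$, so their mixtures are resolvable. ∎
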